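# Monotonicity, Convexity and Super-additivity Imply All Linear Inequalities for the α-Holevo Information of Sub-products of Channels, 1 ≤ α < ∞

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sandwiched $\alpha$-Holevo information is non-decreasing in $\alpha$, convex in the Hölder conjugate of $\alpha$, and super-additive. We prove a converse for orders $1\le\alpha<\infty$. Assign to every non-empty subset of $\{1,\dots,n\}$ a non-negative function of $\alpha$, subject only to these three conditions. Then there are $n$ quantum channels whose sub-products have these functions as their $\alpha$-Holevo informations, up to an additive error logarithmic in the size of the data. The approximation holds simultaneously at $\alpha=1$ and on any fixed compact subinterval of $(1,\infty)$. Hence no further linear inequality holds among finitely many of these quantities, as long as no channel is repeated within a product. For tensor powers of one channel we realize, with the same accuracy, every finite non-decreasing sequence of rates that are monotone and convex in the above sense. The main tool is a weighted norm bound for products of a random channel with its complex conjugate.

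## I. Inequalities for α-Holevo information

All Hilbert spaces are finite dimensional and logarithms are natural. For $\alpha>1$ put $\alpha'=\alpha/(\alpha-1)$, and let $\Gamma_\sigma(X)=\sigma^{1/2}X\sigma^{1/2}$. The sandwiched Rényi divergence [2, 3] is
$$D_\alpha(\rho\|\sigma)=\alpha'\log\|\Gamma_\sigma^{-1/\alpha'}(\rho)\|_\alpha$$
if $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and $\infty$ otherwise. We write $D_1$ for the relative entropy. The $\alpha$-Holevo information of a channel $\Phi$ is
$$\chi_\alpha(\Phi)=\sup_{\{p_x,\rho_x\}}\min_\sigma D_\alpha(\omega_{XB}\|\omega_X\otimes\sigma),\qquad \omega_{XB}=\sum_xp_x|x\rangle\langle x|\otimes\Phi(\rho_x).$$
Thus $\chi_1$ is the usual Holevo information. For $\alpha\ge1$ this quantity is non-negative and has the following properties.

- **(a) Monotonicity:** $\chi_\alpha(\Phi)$ is non-decreasing in $\alpha$.
- **(b) Convexity:** for $\alpha>1$, $\chi_\alpha(\Phi)$ is a convex function of $\alpha'$.
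- **(c) Super-additivity:** $\chi_\alpha(\Phi\otimes\Phi')\ge\chi_\alpha(\Phi)+\chi_\alpha(\Phi')$.

Properties (a) and (c) come from Theorems 7 and 12 of Beigi [1]. Theorem 8 of [1] is equivalent to (b) for the divergence, and Cheng, Gao and Hsieh [4] showed that it survives the minimization over $\sigma$.

We ask whether anything can be added to this list. Given channels $\Phi_1,\dots,\Phi_n$ and a non-empty $S\subseteq[n]=\{1,\dots,n\}$, define the *sub-product* $\Phi_S=\bigotimes_{i\in S}\Phi_i$. Call $f:[1,\infty)\to[0,\infty)$ a *profile* if it satisfies (a) and (b). Call a family of profiles $(f_S)$ *super-additive* if $f_{S\cup U}\ge f_S+f_U$ for disjoint $S,U$.

We show that for every such family and every $A\ge2$ there are channels with
$$|\chi_\alpha(\Phi_S)-f_S(\alpha)|\le C_{n,A}\log\big(2+f_{[n]}(2A)\big)$$
for all $S$ and all orders $\alpha$ in
$$I_A=\{1\}\cup[A',A]$$
(Theorem 6). Consequently non-negativity and (a)–(c) imply every linear inequality among finitely many of the numbers $\chi_\alpha(\Phi_S)$ (Corollary 7). For instance, $\chi_1(\Phi_1\otimes\Phi_2\otimes\Phi_3)$ is not bounded by any fixed multiple of the sum of the $\alpha$-Holevo informations of the three pairs, however large the finite order $\alpha$ is.

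That (c) can be strict follows from the minimum output entropy counterexamples of Hayden and Winter [5] for $\alpha>1$ and of Hastings [6] for $\alpha=1$. Counterexamples are now known at all orders [7], and with arbitrarily large gaps [8]. Strict super-additivity across every pair of block lengths is obtained in [9]. The closest result is due to Wang [10], who builds on Collins [11] and Collins and Youn [12] to find channels with arbitrarily small $\chi_1$ for one use and arbitrarily large $\chi_1$ for two.

These works exhibit particular separations. Here the values themselves are prescribed, for all sub-products and a whole range of orders at once. One by-product extends Wang's separation to any number of uses, with the small quantity measured at any finite order (Corollary 9). The analogous question about linear inequalities for Rényi entropies of states was studied in [13].

Prescribing values requires upper bounds for the very products in which additivity fails. We use the conjugate random channels of [5, 6], and we tensor many independent ones as in [10, 12]. The new ingredient is Theorem 2. It says that all outputs of a product of such a channel and its conjugate are close in Rényi divergence to a single state. A weaker phenomenon, for restricted inputs, was found by Fukuda and Nechita [14].

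Theorem 2 yields a "lock" and a "key" that together deliver an arbitrarily long message and almost nothing else. Secret sharing and switch channels, the latter used as in [15], then complete the construction. Sections II and III develop these tools, and Sections IV and V contain the main results.

*Scope.* We do not treat $\alpha=\infty$ or $\alpha<1$. For tensor powers we realize non-decreasing rates, which do not exhaust the super-additive sequences.

## II. Wick products and a Haagerup inequality

Let $G_1,\dots,G_K$ be independent $N\times N$ matrices whose entries are independent, circularly symmetric complex Gaussians of variance $1/N$. A *word* $w$ is a formal tensor product over $\ell$ legs. Each leg carries a possibly empty product of the letters $G,G^\dagger,\bar G,G^T$. If $w$ has $d$ letters and $a\in[K]^d$, then $w(a)$ is the operator on $(\mathbb C^N)^{\otimes\ell}$ in which the $j$-th letter has subscript $a_j$. We write ${:}w(a){:}$ for its entrywise Wick product.

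We use Wick's rules [16, Chapter 3]:

- A product of centered jointly Gaussian variables is the sum, over all sets of disjoint pairs, of the product of the covariances of the pairs times the Wick product of the unpaired variables.
- A product of Wick products has the same expansion, restricted to pairs that join different factors.
- Only complete pairings contribute to the expectation.

The following is a matrix form of Haagerup's inequality. Its proof follows the moment method of [17, 18].

**Lemma 1.** *Fix $K$, $r$ and a word $w$ with $d$ letters. With probability tending to $1$ as $N\to\infty$, all families of $r\times r$ matrices $(t_a)$ satisfy*
$$\Big\|\sum_a{:}w(a){:}\otimes t_a\Big\|_\infty\le4\cdot3^d\Big(\sum_a\|t_a\|_\infty^2\Big)^{1/2}.\tag{1}$$
*On this event, every operator $\xi$ on $(\mathbb C^N)^{\otimes\ell}\otimes\mathbb C^r$ satisfies*
$$\Big(\sum_a\big\|\operatorname{tr}_N[\xi\,({:}w(a){:}\otimes I)]\big\|_1^2\Big)^{1/2}\le4\cdot3^d\|\xi\|_1,\tag{2}$$
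*where $\operatorname{tr}_N$ is the partial trace over the $\ell$ legs.*

**Proof.** The case $d=0$ is trivial. Otherwise fix $(t_a)$ with $\sum_a\|t_a\|_\infty^2=1$, and let $Y$ be the operator in (1). By Wick's rules,
$$\mathbb E\operatorname{tr}(Y^\dagger Y)^q=\sum_\tau\omega(\tau)\sum_{a^1,\dots,a^{2q}}\delta_\tau(a^1,\dots,a^{2q})\operatorname{tr}\big(t_{a^1}^\dagger t_{a^2}\cdots t_{a^{2q-1}}^\dagger t_{a^{2q}}\big).$$
Here $\tau$ runs over the pairings of the $2qd$ letters with no pair inside one factor, and $\delta_\tau$ forces paired letters to have equal subscripts. The weight $\omega(\tau)$ is zero or a power of $N$. In particular it is non-negative.

The last trace has modulus at most $r\prod_j\|t_{a^j}\|_\infty$. Contracting two scalar tensors over all their common indices gives a tensor whose $\ell_2$ norm is at most the product of their $\ell_2$ norms. Every pair of $\tau$ joins different factors, so repeating this observation bounds the inner sum by $r$ in modulus.

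Now allow pairs inside a factor as well. This can only increase $\sum_\tau\omega(\tau)$, and turns it into $\mathbb E\operatorname{tr}(w_1^\dagger w_1)^q$ with $w_1=w(1,\dots,1)$. Therefore
$$\mathbb E\operatorname{tr}(Y^\dagger Y)^q\le rN^\ell\,\mathbb E\|G_1\|_\infty^{2qd}.$$
Take $q=\lceil\sqrt N\rceil$. Since $\mathbb E\|G_1\|_\infty\to2$, Gaussian concentration bounds the last expectation by $3^{2qd}$ for large $N$. Markov's inequality gives
$$\Pr[\|Y\|_\infty>2\cdot3^d]\le rN^\ell4^{-q}\to0.$$

The unit sphere of the space of families $(t_a)$ has a $\frac12$-net whose size does not depend on $N$. A union bound over this net proves (1). Inequality (2) is the dual of (1). $\square$

## III. Locks and keys

For a completely positive map $\Psi$, the norm $\|\Psi\|_{1\to p}$ is attained on a density matrix [19]. Let $\varphi_K$ be the projection onto $K^{-1/2}\sum_a|aa\rangle$. The conjugate $\bar\Theta$ of a channel $\Theta$ is obtained by complex conjugation of its Kraus operators.

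**Theorem 2.** *Fix an even integer $p\ge2$ and an integer $\ell_0\ge1$. There are constants $C,K_0$ such that the following holds for $K\ge K_0$. For $1\le u+v\le\ell_0$ there are positive definite states $\sigma_{u,v}$ on $(\mathbb C^K)^{\otimes(u+v)}$, with $\sigma_{u,0}$ maximally mixed. For every $r$ there are $N$ and a channel $\Theta$ from $\mathbb C^N$ to $\mathbb C^K$ such that:*

1. *$\operatorname{tr}[\varphi_K(\Theta\otimes\bar\Theta)(\varphi_N)]\ge1/K$.*
2. *For all these $u,v$ and every completely positive $\Psi$ of input dimension at most $r$,*
$$\Big\|\Big(\Gamma_{\sigma_{u,v}}^{-1/p'}\circ(\Theta^{\otimes u}\otimes\bar\Theta^{\otimes v})\Big)\otimes\Psi\Big\|_{1\to p}\le\Big(1+\frac CK\Big)\|\Psi\|_{1\to p}.\tag{3}$$

**Proof.** In this proof $C$ denotes constants depending only on $p$ and $\ell_0$. Given $K$ and $r$, take $N$ large. Fix matrices $G_a$ satisfying Lemma 1 for all words with at most $\ell_0$ legs and $2\ell_0$ letters.

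Let $\Sigma=K^{-1}\sum_aG_a^\dagger G_a$. Since $\Sigma-I=K^{-1}\sum_a{:}G_a^\dagger G_a{:}$, we have $\|\Sigma-I\|_\infty\le C/\sqrt K\le\frac12$ for $K\ge K_0$. Define an isometry and a channel by
$$V=K^{-1/2}\sum_a|a\rangle\otimes G_a\Sigma^{-1/2},\qquad\Theta(\rho)=\operatorname{tr}_N V\rho V^\dagger.$$
As observed in [5], the overlap of $(V\otimes\bar V)\varphi_N(V\otimes\bar V)^\dagger$ with $\varphi_K\otimes\varphi_N$ equals $N/(KN)$. This proves the first claim.

For the second claim let $\ell=u+v$, assume $\|\Psi\|_{1\to p}=1$, and fix an input state $\rho$. Call the first $u$ legs positive and the others negative. For $a\in[K]^\ell$, let $\mathbf G_a$ be the tensor product of the matrices $G_{a_i}$ on positive legs and $\bar G_{a_i}$ on negative legs.

Let $\tilde\rho$ be $\rho$ multiplied on both sides by $\Sigma^{-1/2}$ on each positive leg and by $\bar\Sigma^{-1/2}$ on each negative leg. Then $\|\tilde\rho-\rho\|_1\le C/\sqrt K$. The operator
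$$X=K^\ell(\Theta^{\otimes u}\otimes\bar\Theta^{\otimes v}\otimes\Psi)(\rho)$$
has blocks $X_{ab}=\Psi(\operatorname{tr}_N[\mathbf G_a\tilde\rho\,\mathbf G_b^\dagger])$.

*Step 1: the reference state.* Let $\mu,\nu$ range over partial matchings of positive legs with negative legs, and let $|\mu|$ be the number of pairs in $\mu$. Let $\Pi_\mu$ be the product of the projections $\varphi_N$ on these pairs. We have $\mathbb E[G_a\otimes\bar G_b]=\delta_{ab}\varphi_N$ and $\mathbb E[G_a\otimes G_b]=0$. Wick's rule therefore gives
$$\sum_a|a\rangle\otimes\mathbf G_a=\sum_\mu K^{|\mu|/2}\sum_c\iota_\mu|c\rangle\otimes Y_{\mu,c},\qquad Y_{\mu,c}=\Pi_\mu\otimes{:}\mathbf G_c{:}\,.$$
Here $c$ assigns subscripts to the unmatched legs. The isometry $\iota_\mu$ inserts a normalized maximally entangled vector on each matched pair of output legs.

Define a positive semi-definite block matrix $\hat X$ by
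$$\hat X_{(\mu,a),(\nu,b)}=K^{(|\mu|+|\nu|)/(2p)}\,\Psi\big(\operatorname{tr}_N[Y_{\mu,a}\tilde\rho\,Y_{\nu,b}^\dagger]\big).$$
Then $X=\iota\hat X\iota^\dagger$, where $\iota$ is the row of operators $K^{|\mu|/(2p')}\iota_\mu$. Put
$$B=\iota\iota^\dagger=\sum_\mu K^{|\mu|/p'}\iota_\mu\iota_\mu^\dagger\ \ge I,\qquad\sigma_{u,v}=\frac{B^{p'}}{\operatorname{tr}B^{p'}}.$$
If $v=0$ then $B=I$, so $\sigma_{u,0}$ is maximally mixed. Since $B^{-1/2}\iota$ is a contraction, the map in (3) sends $\rho$ to an operator of $p$-norm at most
$$K^{-\ell}\|B\|_{p'}\|\hat X\|_p.\tag{4}$$

The projection $\iota_\mu\iota_\mu^\dagger$ has rank $K^{\ell-2|\mu|}$. Hence $B-I$ has rank at most $CK^{\ell-2}$, and $\|B-I\|_{p'}^{p'}\le CK^{\ell-1}$. Using $(1+t)^{p'}\le2+2t^{p'}$ on the support of $B-I$, we get
$$\operatorname{tr}B^{p'}\le K^\ell+CK^{\ell-1}.$$
By (4), it remains to prove
$$\operatorname{tr}\hat X^p\le K^\ell+CK^{\ell-1}.\tag{5}$$

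*Step 2: the blocks of $\hat X$.* Expand $Y_{\nu,b}^\dagger Y_{\mu,a}$ by Wick's rule. A non-zero pair joins a letter of the first factor to a letter of the second factor on a leg of the same sign. Such a pair contributes $\mathbb E[(G^\dagger)_{xy}G_{zw}]=\delta_{yz}\delta_{xw}/N$, provided the subscripts agree.

A set of $k$ pairs is a partial bijection of the legs. It contributes $N^{m-k}$ times a permutation of the legs, where $m$ is the number of cycles of this partial bijection. If every pair lies on a single leg, the contribution is the identity. Otherwise $m<k$. In that case, after moving the permutation to one side, the unpaired letters form a word, and (1) bounds the term by $C/N$. Thus
$$Y_{\nu,b}^\dagger Y_{\mu,a}=\sum_J\delta_{a_J,b_J}\,\Pi_\nu\,{:}w_{\mu,\nu,J}(a_{J^c},b_{J^c}){:}\,\Pi_\mu+O(1/N)\tag{6}$$
in operator norm. Here $J$ runs over sets of legs unmatched by both $\mu$ and $\nu$, and $w_{\mu,\nu,J}$ is the word formed by the letters outside $J$.

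Let $P$ be the projection onto the indices $(\emptyset,a)$, which has rank $K^\ell$. Put $E=\Psi(\operatorname{tr}_N\rho)$, so that $\|E\|_p\le1$. Write
$$\hat X=P\otimes E+Z.$$
By (6), the scalar matrix of the $p$-norms of the blocks of $Z$ is bounded entrywise by a matrix $z$. This matrix is the sum of the following non-negative matrices, of which there are at most $C$.

- The term $\mu=\nu=\emptyset$, $|J|=\ell$ gives $CK^{-1/2}P$, because $\|\tilde\rho-\rho\|_1\le C/\sqrt K$.
- Every other triple $(\mu,\nu,J)$ gives $K^{(|\mu|+|\nu|)/(2p)}\,I_{K^{|J|}}\otimes z_{\mu,\nu,J}$, placed in the $(\mu,\nu)$ sector. Inequality (2) with $\xi=\Pi_\mu\tilde\rho\,\Pi_\nu$ shows that $\|z_{\mu,\nu,J}\|_2\le C$.
- The remainder in (6) gives a matrix of $2$-norm at most $1$, once $N$ is large in terms of $K$.

Let $2\le j\le p$ and $h=\max(|\mu|,|\nu|)$. For a matrix of the second kind, the $j$-th power of the Schatten $j$-norm is at most $CK^{h+|J|}$. If $h=0$ then $|J|\le\ell-1$. If $h\ge1$ then $|J|\le\ell-2h$. In both cases $h+|J|\le\ell-1$. The other two kinds also obey the bound $CK^{\ell-1}$, so
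$$\|z\|_j^j\le CK^{\ell-1},\qquad2\le j\le p.\tag{7}$$

*Step 3: the trace.* Expand $\operatorname{tr}(P\otimes E+Z)^p$. The term without $Z$ is at most $K^\ell$.

In a term with $j\ge2$ factors $Z$, sum over the block indices and apply Hölder's inequality to each product of $p$ blocks. The modulus of the term is then at most $\operatorname{tr}z^j\le\|z\|_j^j$, which is controlled by (7).

The terms linear in $Z$ add up to $p\operatorname{tr}(E^{p-1}Z_0)$, where
$$Z_0=\sum_a\hat X_{(\emptyset,a),(\emptyset,a)}-K^\ell E=\sum_a\big(\hat X_{(\emptyset,a),(\emptyset,a)}-X_{aa}\big).$$
The second equality holds because $\Theta$ and $\bar\Theta$ preserve the trace. If the entries of $a$ are distinct, then $Y_{\emptyset,a}=\mathbf G_a$ and the summand vanishes. At most $\ell^2K^{\ell-1}$ summands remain, and each has $p$-norm at most $C$ by (1). So $\|Z_0\|_p\le CK^{\ell-1}$. This proves (5). $\square$

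From now on fix $n$ and $A\ge2$, and let $C$ denote constants depending only on them. We apply Theorem 2 with $\ell_0=2n^2$ and with $p$ the least even integer satisfying $p\ge A$.

Suppose we are given a finite set of *labels*, an integer $Q\ge2$ and an even integer $T\ge2$. Choose $K\ge K_0$ so large that
$$Q(2e/K)^{T/2}\le e^{-T/8}.$$
Assign $TK$ channels $\Theta_j$ from Theorem 2 to each label. We choose all of these channels one after another, taking $r=\prod_{i<j}N_i^{\ell_0}$ for the $j$-th one, where $N_i$ is the input dimension of $\Theta_i$. Each label now defines two channels.

- Its **key** is the product of its $TK$ channels $\bar\Theta_j$.
- Its **lock** applies its $TK$ channels $\Theta_j$ to a quantum input. It also receives $s\in\mathbb Z_Q$, and conjugates the $j$-th output by the Weyl unitary indexed by $c_j(s)\in\mathbb Z_K^2$.

To choose the codewords $c(s)$, feed a maximally entangled state to each pair $\Theta_j\otimes\bar\Theta_j$ and measure each output pair in the Bell basis. Independently for each $j$, the outcome equals $c_j(s)$ with probability at least $1/K$. Decode to the unique codeword that agrees with at least $T/2$ outcomes, if there is one.

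By the Chernoff bound, the true codeword fails this test with probability at most $e^{-T/8}$. An independent uniformly random codeword passes it with probability at most
$$\binom{TK}{T/2}K^{-T}\le(2e/K)^{T/2}.$$
We can therefore fix a code for which a uniformly random $s$ is decoded with error probability at most $2e^{-T/8}$.

A **component** is a channel specified by an integer $1\le M<Q$, a number $0<\lambda\le1$, a set of $k\le n$ locks, and a list of at most $n$ keys. It acts as follows.

1. It measures a message $x\in[M]$. It sets $y=x$ with probability $\lambda$ and $y=0$ otherwise.
2. It draws independent uniform shares $s_1,\dots,s_k\in\mathbb Z_Q$, and outputs $s_0=y-s_1-\dots-s_k\in\mathbb Z_Q$.
3. It applies its locks and keys to separate quantum input registers, giving $s_i$ to the $i$-th lock.

The *value* of the component is
$$v_1=\lambda\log M,\qquad v_\alpha=\max\{0,\log M+\alpha'\log\lambda\}\quad(\alpha>1).$$
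In a list of components, a component is **open** if the key of each of its locks occurs somewhere in the list.

**Theorem 3.** *Let $\Omega$ be the tensor product of a list of at most $n$ components, with repetitions allowed.*

1. *There is a state $\sigma$ such that, for all inputs $\rho$ and all $\alpha\in I_A$,*
$$D_\alpha(\Omega(\rho)\|\sigma)\le\sum_{\text{open}}v_\alpha+CT.$$
2. *Suppose that each label occurs at least as often as a key as it does as a lock. Then all the messages can be transmitted with joint success probability at least $(1-2n^2e^{-T/8})\prod\lambda$, where the product is over the components.*

The constant $C$ does not depend on $Q$ or on the number of labels.

**Proof.** For the second claim, pair each lock with its own copy of the key. There are at most $n^2$ locked shares. They are uniform and independent of the symbols $y$, so a union bound applies.

For the first claim, let $\mathcal R$ be the product of all the channels $\Theta_j$ and $\bar\Theta_j$ occurring in $\Omega$. At most $2n^2$ labels occur, each at most $\ell_0$ times. Let $\sigma_{\mathcal R}$ be the product of the corresponding states $\sigma_{u,v}$. Apply (3) repeatedly, in the order in which the $\Theta_j$ were chosen. Together with monotonicity in the order, this gives
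$$D_\alpha(\mathcal R(\rho)\|\sigma_{\mathcal R})\le D_p(\mathcal R(\rho)\|\sigma_{\mathcal R})\le p'\cdot2n^2TK\log(1+C/K)\le CT.\tag{8}$$

Data processing [1, Theorem 6] implies that $D_\alpha$ is quasi-convex in its first argument. So we may assume that the tuple $x$ of messages is deterministic. Let $P_x$ be the joint distribution of all the shares. The output of $\Omega$ is $\mathcal W(P_x\otimes\mathcal R(\rho))$, where the channel $\mathcal W$ applies the Weyl unitaries and discards the locked shares.

Define $\tilde P_x$ like $P_x$, with one change. In each open component, $y$ is drawn from the distribution $\pi$ that has mass $\frac12$ at $0$ and mass $\frac1{2M}$ at each point of $[M]$. Put
$$\sigma=\mathcal W(\tilde P_x\otimes\sigma_{\mathcal R}).$$

This state does not depend on $x$. To see this, consider a component that is not open. One of its locks has no key in the list. On that lock $\sigma_{\mathcal R}$ is a maximally mixed tensor factor, so its share has no effect. The remaining shares of the component, including $s_0$, are jointly uniform and independent of $y$.

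In an open component, the $\alpha$-divergence of the distribution of $y$ from $\pi$ is at most
$$\log2+\frac1{\alpha-1}\log(1+\lambda^\alpha M^{\alpha-1})\le v_\alpha+\alpha'\log2$$
for $\alpha>1$. For $\alpha=1$ it is at most $v_1+\log2$. Since $\alpha'\le A$ on $[A',A]$, we obtain $D_\alpha(P_x\|\tilde P_x)\le\sum_{\text{open}}v_\alpha+C$. Data processing under $\mathcal W$, additivity on product states and (8) finish the proof. $\square$

## IV. The main result and its proof

We first record two ways of estimating $\chi_\alpha$. For $\alpha>1$, the block diagonal form of $\omega_{XB}$ gives
$$e^{(\alpha-1)D_\alpha(\omega_{XB}\|\omega_X\otimes\sigma)}=\sum_xp_x\,e^{(\alpha-1)D_\alpha(\Phi(\rho_x)\|\sigma)}.$$
Hence $\chi_\alpha(\Phi)\le\sup_\rho D_\alpha(\Phi(\rho)\|\sigma)$ for every state $\sigma$. The same bound holds at $\alpha=1$.

The **switch** of a finite set of components measures a classical input that names one of them. It then applies that component, discarding any unused inputs. Different components have orth ogonal output spaces.

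Let $\Phi$ be a product of at most $n$ switches, each with at most $m$ components. Every output of $\Phi$ is a mixture of outputs of the at most $m^n$ possible lists. Take the uniform mixture of the reference states that Theorem 3 provides for these lists. By data processing, $\sigma\ge t\sigma'$ implies $D_\alpha(\rho\|\sigma)\le D_\alpha(\rho\|\sigma')-\log t$. So this mixture $\sigma$ satisfies
$$\chi_\alpha(\Phi)\le\sup_\rho D_\alpha(\Phi(\rho)\|\sigma)\le\max_{\text{lists}}\sum_{\text{open}}v_\alpha+CT+n\log m,\qquad\alpha\in I_A.\tag{9}$$

In the other direction, suppose that a channel transmits $M$ equally likely messages with success probability at least $P$. The test for correct decoding has probability at least $P$ under $\omega_{XB}$, and probability $1/M$ under any $\omega_X\otimes\sigma$. Data processing gives, as in [2],
$$\chi_\alpha\ge\log M+\alpha'\log P\quad(\alpha>1),\qquad\chi_1\ge P\log M-\log2.\tag{10}$$

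For completeness we include a proof of property (b).

**Lemma 4** ([4]). *For every channel $\Phi$, the function $\alpha\mapsto\chi_\alpha(\Phi)$ is a profile.*

**Proof.** Non-negativity and monotonicity are inherited from $D_\alpha$. Fix an ensemble with outputs $\omega_x$. For $0<u<1$ and positive definite $R$, put
$$h(u,R)=\Big\|\bigoplus_xp_x^uR^{-1/2}\omega_xR^{-1/2}\Big\|_{1/u}.$$
Let $\gamma(u)$ be the infimum of $\log h(u,R)$ subject to $\|R\|_{1/(1-u)}\le1$. The minimum over $\sigma$ in the definition of $\chi_\alpha$ equals $\alpha'\gamma(1-1/\alpha')$. This is convex in $\alpha'$ if $\gamma$ is convex, and the supremum over ensembles preserves convexity.

Take feasible pairs $(u_0,R_0)$ and $(u_1,R_1)$. Put $W=R_0^{-1/2}R_1R_0^{-1/2}$, $R_\theta=R_0^{1/2}W^\theta R_0^{1/2}$ and $u_z=(1-z)u_0+zu_1$. Apply the three-line theorem for Schatten norms [1, Theorem 2] to the maps
$$z\mapsto R_0^{1/2}W^{z/2}\qquad\text{and}\qquad z\mapsto\bigoplus_xp_x^{u_z}W^{-z/2}R_0^{-1/2}\omega_xR_0^{-1/2}W^{-z/2}.$$
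The first, with boundary exponents $2/(1-u_0)$ and $2/(1-u_1)$, shows that $(u_\theta,R_\theta)$ is feasible. The second, with exponents $1/u_0$ and $1/u_1$, gives $h(u_\theta,R_\theta)\le h(u_0,R_0)^{1-\theta}h(u_1,R_1)^\theta$. So $\gamma$ is convex. $\square$

Next we approximate a profile by values of components.

**Lemma 5.** *Let $f$ be a profile and let $H\ge2+f(2A)$. There is a set $\mathcal E(f)$ of at most $CH$ pairs $(M,\lambda)$ with these properties.*

1. *Every pair has $v_\alpha\le f(\alpha)+C$ for all $\alpha\in I_A$.*
2. *For each $\alpha\in[A',A]$, some pair has $\log M+\alpha'\log\lambda\ge f(\alpha)-C\log H$.*
3. *Some pair has $\lambda=1$ and $\log M\ge f(1)$.*

**Proof.** The pair $(\lceil e^{f(1)}\rceil,1)$ gives property 3, and it satisfies property 1 by monotonicity.

Write $f(\alpha)=g(\alpha')$. Then $g$ is convex and non-increasing, and $0\le g\le H$ on $[(2A)',\infty)$. Note that $\alpha\in[A',A]$ exactly when $\alpha'\in[A',A]$. Since $A'-(2A)'\ge1/(2A)$, a supporting line $b-cs$ of $g$ at a point of $[A',A]$ satisfies
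$$0\le c\le2AH,\qquad0\le b\le3A^2H.$$

Take one such line at each point of a grid in $[A',A]$ that starts at $A'$ and has spacing $1/(2AH)$. For each line include the pair
$$M=\lceil e^b\rceil,\qquad\lambda=e^{-c}/H.$$
These pairs have $v_1\le C$, and $v_\alpha\le f(\alpha)+\log2$ for $\alpha>1$. This is property 1.

At any $s\in[A',A]$, the line belonging to the nearest grid point on the left has value at least $g(s)-1$. Its pair therefore satisfies $\log M+s\log\lambda\ge g(s)-1-A\log H$, which is property 2. $\square$

**Theorem 6** (Realization of super-additive families). *For every $n$ and $A\ge2$ there is a constant $C$ with the following property. Let $(f_S)_{\emptyset\ne S\subseteq[n]}$ be a super-additive family of profiles, and put $H=2+f_{[n]}(2A)$. Then there are finite dimensional channels $\Phi_1,\dots,\Phi_n$ such that*
$$|\chi_\alpha(\Phi_S)-f_S(\alpha)|\le C\log H$$
*for all non-empty $S\subseteq[n]$ and all $\alpha\in\{1\}\cup[A',A]$.*

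**Proof.** Non-negativity and super-additivity make $f_S$ non-decreasing in $S$. So Lemma 5 applies to every $f_S$ with the same $H$.

A *task* is a pair $\beta=(S,e)$ with $e\in\mathcal E(f_S)$. Introduce a label $(\beta,i)$ for each task and each $i\in S\setminus\{\min S\}$. Let $Q$ exceed all the message sizes, and let $T$ be the least even integer with $2n^2e^{-T/8}\le1/H$. Then $T\le C\log H$.

Let $\Phi_i$ be the switch with one component for each task $\beta=(S,e)$ such that $i\in S$.

- If $i=\min S$, the component has $(M,\lambda)=e$. It contains the locks $(\beta,j)$ for all $j\in S\setminus\{i\}$, and no keys.
- Otherwise the component has $(M,\lambda)=(1,1)$, so its value is zero. It contains the single key $(\beta,i)$, and no locks.

Each switch has at most $CH$ components.

*Upper bound.* Consider a list of components of $\Phi_U$. Suppose that the first kind of component for a task $(S,e)$ occurs in the list and is open. Then $S\subseteq U$, and every $i\in S$ has selected this task. Each switch selects only one task, so the sets $S$ arising in this way are disjoint. Lemma 5 and super-additivity give
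$$\sum_{\text{open}}v_\alpha\le\sum_{\text{these }S}f_S(\alpha)+C\le f_U(\alpha)+C.$$
By (9), $\chi_\alpha(\Phi_U)\le f_U(\alpha)+C\log H$.

*Lower bound.* Let all $i\in S$ select the same task $(S,(M,\lambda))$. By Theorem 3, $\Phi_S$ transmits $M$ messages with success probability at least $(1-1/H)\lambda\ge\lambda/2$.

For $\alpha\in[A',A]$, use the pair in property 2 of Lemma 5. Then (10) gives $\chi_\alpha(\Phi_S)\ge f_S(\alpha)-C\log H$. For $\alpha=1$, use the pair in property 3. Then
$$\chi_1(\Phi_S)\ge(1-1/H)f_S(1)-\log2\ge f_S(1)-2.\qquad\square$$

Some error is unavoidable in Theorem 6. A channel with $\chi_\alpha=0$ is constant, so it cannot increase the $\alpha$-Holevo information of another channel.

**Corollary 7** (No further inequalities). *Fix finitely many orders in $[1,\infty)$. Let $L$ be a continuous function of the numbers $\chi_\alpha(\Phi_S)$ at these orders, positively homogeneous of degree one. For example, $L$ may be linear. Then $L\ge0$ holds for all channels $\Phi_1,\dots,\Phi_n$ if and only if it holds for all super-additive families of profiles.*

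**Proof.** By Lemma 4 and (c), every tuple of channels gives a super-additive family of profiles. Conversely, choose $A$ so that $I_A$ contains the given orders, and apply Theorem 6 to the family $(tf_S)$. The error is $O(\log t)$. Divide by $t$ and let $t\to\infty$. $\square$

As an example, fix any collection of non-empty "authorized" subsets of $[n]$. Let $k(S)$ be the largest number of disjoint authorized sets contained in $S$. For $\alpha_0>1$ and $t>0$, the family
$$f_S(\alpha)=t\,k(S)\max\{0,\alpha_0'-\alpha'\}$$
is super-additive. For $\alpha\in I_A$, the resulting sub-products have $\chi_\alpha=O(\log t)$ unless $S$ contains an authorized set and $\alpha>\alpha_0$. When both conditions hold, $\chi_\alpha$ grows linearly in $t$. Thus both the sets of channels that become useful together and the order at which they do so can be chosen freely.

## V. Tensor powers

Theorem 3 allows repeated components, so it also applies to several uses of one channel.

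**Theorem 8.** *For every $n$ and $A\ge2$ there is a constant $C$ with the following property. Let $g_1\le\dots\le g_n$ be profiles, and put $H=2+g_n(2A)$. Then there is a channel $\Phi$ such that*
$$|\chi_\alpha(\Phi^{\otimes k})-k\,g_k(\alpha)|\le C\log H,\qquad1\le k\le n,\quad\alpha\in I_A.$$

**Proof.** Use the labels $(j,e,i)$ with $j\in[n]$, $e\in\mathcal E(g_j)$ and $i\in[j]$. Choose $Q$ and $T$ as in Theorem 6. Let $\Phi$ be the switch with one component for each label $(j,e,i)$. This component has parameters $e$, the $j$ locks $(j,e,1),\dots,(j,e,j)$, and $j$ copies of the key $(j,e,i)$.

A list of $k$ components contains at most $k$ distinct keys. An open component therefore has $j\le k$, and its value is at most $g_j(\alpha)+C\le g_k(\alpha)+C$. The upper bound follows from (9).

In the list $(k,e,1),\dots,(k,e,k)$, each label occurs $k$ times as a lock and $k$ times as a key. For $e=(M,\lambda)$, this list transmits $M^k$ messages with success probability at least $(1-1/H)\lambda^k$. The lower bound follows from (10) and Lemma 5, as before. $\square$

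If only a separation is wanted, the smaller quantity can be made arbitrarily close to zero.

**Corollary 9.** *For every $k\ge1$, every finite $A\ge2$ and all $\varepsilon,R>0$, there is a channel $\mathcal N$ with*
$$\chi_A(\mathcal N^{\otimes k})\le\varepsilon\qquad\text{and}\qquad\chi_1(\mathcal N^{\otimes(k+1)})\ge R.$$

**Proof.** Put $n=k+1$. In the preceding construction keep only the $n$ components $(n,e,i)$ with $e=(M,1)$. Fix an even $T$ with $2n^2e^{-T/8}\le\frac12$. No component is open in a list of length $k$. By (9), there is a state $\sigma$ with $D_A(\Phi^{\otimes k}(\rho)\|\sigma)\le C$ for all $\rho$, where $C$ does not depend on $M$.

Let $\mathcal N$ apply $\Phi$ with probability $\delta$ and output an erasure flag otherwise. Let $\tilde\sigma$ be the result of applying the same random erasures to $\sigma$. The pattern in which all outputs are erased has divergence zero. Every other pattern has divergence at most $C$, by data processing. Hence
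$$e^{(A-1)D_A(\mathcal N^{\otimes k}(\rho)\|\tilde\sigma)}\le1+k\delta\,e^{(A-1)C}.$$
We can therefore choose $\delta>0$, independently of $M$, so that $\chi_A(\mathcal N^{\otimes k})\le\varepsilon$.

On the other hand, $n$ uses of $\mathcal N$ transmit $M^n$ messages with success probability at least $\delta^n/2$. By (10),
$$\chi_1(\mathcal N^{\otimes n})\ge\tfrac12\,n\delta^n\log M-\log2,$$
which exceeds $R$ for large $M$. $\square$
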